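# Constant-Factor Aggregation Bounds in Stochastic Production Problems with Balanced Convex Costs

Claude

*Autonomous unpublished manuscript*

**Abstract:**

Replacing random demands by their means turns a multi-stage stochastic production problem into a deterministic one. We determine the error of this aggregation to within a constant factor for problems with deterministic linear dynamics, additive uncertainty, separable convex costs and no hard inequality constraints. The costs must be *balanced*: each marginal cost rises by comparable amounts over adjacent intervals of equal length. Strictly convex polynomials and powers are examples. The factor depends only on the balance constant, and not on the horizon, the number of products, the matrices or the joint distribution of demand. The upper bound is attained by a policy that uses only conditional means and solves one deterministic convex program per period. Among differentiable strictly convex costs, balance is also necessary for such a policy to exist. The usual rolling expected value policy has no such guarantee, even with quadratic and quartic costs.

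## 1. Introduction

A production plan for many products and periods under dependent random demands is a multi-stage stochastic program whose scenario tree is usually too large to write down. The common remedy is to replace demands by forecasts and to re-solve as the forecasts change. Simon [16] and Theil [17] showed that nothing is lost when costs are quadratic, and the planning rules of Holt, Modigliani, Muth and Simon [10] rest on this fact. Comparison with a quadratic gives a constant factor when each second derivative lies between two positive constants. It gives nothing for a cost such as $s^4$.

For other costs, Malinvaud [14] obtained a first order result for small noise, and Witsenhausen [18] gave ratio bounds for open-loop decisions under norm criteria. Yan and Reiffers-Masson [19] and Lin et al. [13] allow hard constraints and give additive bounds in terms of noise variances or prediction errors, with constants that depend on the regularity of the instance. Levi et al. [12] obtain a factor of two for one capacitated product with correlated demands, using conditional distributions. Outside the nearly quadratic case, we know of no multiplicative guarantee from forecasts alone that is uniform over horizons, dimensions, matrices and distributions.

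Birge [3] treated the replacement of demands by means as an aggregation in the sense of Zipkin [20]. He disaggregated primal and dual solutions to bound the stochastic optimum from both sides. Bitran and Yanasse [4] bounded the same kind of error for particular distributions. The two bounds in [3] can be far apart, and that paper suggests conditional means as a less extreme aggregation. It is natural to ask when such aggregates can give bounds that always agree to within a constant factor.

We answer this for separable convex costs without hard inequality constraints. Section 2 defines the problem and the balance condition. Section 3 constructs a sequence of deterministic aggregate problems. Their solutions give a policy and their prices give a dual solution, and the two resulting bounds on the aggregation error differ by a constant factor (Theorem 1). Section 4 shows that balance is necessary (Theorem 2) and that our correction to the usual rolling policy cannot be dropped. It also finds the best possible order for power costs. Piecewise linear costs and hard limits, which appear in [3], are outside Theorem 1. For absolute value costs and two-sided limits we prove a logarithmic bound in which the limits are relaxed.

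## 2. Problem Definition and Preliminary Bounds

Let $\mathcal F_1\subseteq\dots\subseteq\mathcal F_T$ be the information available in periods $1,\dots,T$. A *policy* chooses an $\mathcal F_t$-measurable vector $x_t$ in period $t$. A typical production problem is

$$\min\ E\sum_{t=1}^T\Big[\sum_j f^{x}_{tj}(x_{tj})+\sum_l f^{o}_{tl}(o_{tl})+\sum_j f^{I}_{tj}(I_{tj})\Big]\tag{1}$$

subject to

$$o_t=K_tx_t-k_t,\qquad I_t=I_{t-1}+x_t-d_t .$$

Here $x_t$ is production, $d_t$ is demand, $k_t$ is capacity, $o_t$ is overtime or idle time, and $I_t$ is net inventory. Eliminating $o_t$ and $I_t$ gives an instance of

$$z^*=\inf_x\ E\sum_{i=1}^N f_i(r_i),\qquad r=Ax-\xi=\sum_{t=1}^TA_tx_t-\xi .\tag{2}$$

We study (2) with arbitrary deterministic matrices $A_t$, so lead times and bills of materials are included. The variables are unrestricted. The vector $\xi$ is $\mathcal F_T$-measurable, and we assume only that $\xi_i$ and $f_i(-\xi_i)$ are integrable. A period may have no decisions.

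Write $E_t$ for expectation given $\mathcal F_t$. By convention, $E_0$ is the zero operator. A *forecast policy* computes $x_t$, possibly with randomization, from the matrices, the costs and the vectors $E\xi,E_1\xi,\dots,E_t\xi$. It knows nothing else about the distribution.

A differentiable strictly convex function $f$ is **$\kappa$-balanced** if

$$\frac1\kappa\le\frac{f'(a+s)-f'(a)}{f'(a)-f'(a-s)}\le\kappa\qquad\text{for all }a\in\mathbb R,\ s>0.\tag{3}$$

This is the quasisymmetry condition of Beurling and Ahlfors [2], applied to $f'$. It is preserved by sums, positive multiples, translations and the addition of linear costs or revenues. Examples are:

- Quadratics, with $\kappa=1$.
- Strictly convex polynomials, with $\kappa$ depending only on the degree. The reason is that $\int_0^1|q|$ and $\int_{-1}^0|q|$ are equivalent norms on polynomials $q$ of bounded degree.
- The costs $h(s^+)^p+b(s^-)^p$ with $p>1$ and $h,b>0$. Here the ratio in (3) is a positive continuous function of $a/s$ that tends to 1 at $\pm\infty$.

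We compare balanced costs with even ones. For $1<p\le P<\infty$, say that $\varphi$ has **type $(p,P)$** if it is even and $C^1$, $\varphi(0)=0$, and on $(0,\infty)$ it is $C^2$ with $\varphi'>0$ and

$$p-1\le s\varphi''(s)/\varphi'(s)\le P-1 .$$

Then $\varphi'(s)/s^{p-1}$ is nondecreasing and $p\varphi\le s\varphi'\le P\varphi$. Hence $\varphi(cs)\le\max(c^p,c^P)\varphi(s)$ for $c>0$. The convex conjugate $\varphi^*$ has type $(P/(P-1),\,p/(p-1))$, and

$$\varphi^*(\varphi'(s))=s\varphi'(s)-\varphi(s)\le(P-1)\varphi(s).\tag{4}$$

**Lemma 1:** Let $f$ be $\kappa$-balanced, fix $a$, and put $B(s)=f(a+s)-f(a)-f'(a)s$. There is a function $\varphi$ of type $(p,P)$, where

$$p=1+\log_2(1+1/\kappa),\qquad P=1+\log_2(1+\kappa),\tag{5}$$

such that $B\le\varphi\le(1+\kappa)^2B$.

**Proof:** For $s>0$ let $g(s)=f'(a+s)-f'(a-s)$. By (3),

$$\frac{g(s)}{1+\kappa}\le|B'(\pm s)|\le g(s),\qquad 1+\frac1\kappa\le\frac{g(2s)}{g(s)}\le1+\kappa .$$

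Define the even function $\varphi$ by $\varphi(0)=0$ and

$$\ln\varphi'(s)=\frac1{\ln2}\int_s^{2s}\ln g(u)\,\frac{du}u .$$

Then $s\varphi''/\varphi'=\log_2(g(2s)/g(s))$, which gives the type. Also $g(s)\le\varphi'(s)\le g(2s)\le(1+\kappa)g(s)$. Integration gives the comparison. ∎

Balanced costs therefore grow superlinearly, and the expected value problem

$$\bar z=\min_x\sum_if_i\big((Ax-E\xi)_i\big)$$

has a solution. Let $\bar r$ be its residual, and let $B_i$ be the function of Lemma 1 for $f_i$ at $a=\bar r_i$. The vector $(f_i'(\bar r_i))_i$ is orthogonal to the columns of $A$. Every policy therefore satisfies

$$E\sum_if_i(r_i)=\bar z+E\sum_iB_i(r_i-\bar r_i).\tag{6}$$

The quantity we wish to bound is the aggregation error $z^*-\bar z\ge0$.

The next lemma will bound the dual variables. Its proof combines the decomposition of Davis [7], the convexity argument of Garsia [9] and the distribution function method of Burkholder [5]. We give it in full because the dependence on $Q$ matters.

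**Lemma 2:** Let $\psi$ have type $(q,Q)$. Let $0=Z_0\le Z_1\le\dots\le Z_T$ and $\lambda_1,\dots,\lambda_T$ be adapted, with $E\psi(Z_T)<\infty$ and

$$|\lambda_t|\le Z_t,\qquad\sum_{s\le t}\lambda_s^2\le QZ_t^2 .$$

Then $Y=\sum_t(\lambda_t-E_{t-1}\lambda_t)$ satisfies $E\psi(Y/(56Q))\le E\psi(Z_T)$.

**Proof:** All expectations below are finite, by Jensen's inequality and $\psi(2s)\le2^Q\psi(s)$. Put $a_t=\lambda_t1\{Z_t\le2Z_{t-1}\}$ and $b_t=\lambda_t-a_t$. Then $|a_t|\le2Z_{t-1}$ and $|b_t|\le2(Z_t-Z_{t-1})$.

Let $H_t=(2Q)^{-1}\sum_{s\le t}E_{s-1}|b_s|$. This process is predictable and nondecreasing. Convexity, Young's inequality and (4) give

$$E\psi(H_T)\le E\sum_t\psi'(H_t)\frac{|b_t|}{2Q}\le\frac1QE[\psi'(H_T)Z_T]\le\frac1QE\psi(Z_T)+\frac{Q-1}QE\psi(H_T).$$

Thus $E\psi(H_T)\le E\psi(Z_T)$.

Next let $M_t=\sum_{s\le t}(a_s-E_{s-1}a_s)$ and $M^*=\max_t|M_t|$. Fix $z>0$, put $u=13Qz$, and let $\tau$ be the first time that $|M_t|>u$. Let $\chi_t=1\{\tau<t,\ Z_{t-1}\le z\}$ and $\theta=\pm1/(4z)$. Then $\chi_t$ is predictable and $|\theta\chi_ta_t|\le\frac12$. Since $e^{c-c^2}\le1+c\le e^c$ for $|c|\le\frac12$, the process

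$$\exp\sum_{s\le t}\chi_s\big(\theta(M_s-M_{s-1})-\theta^2a_s^2\big)$$

is a supermartingale, equal to 1 through time $\tau$.

On the event $\{M^*>2u,\ Z_T\le z\}$ we have $|M_\tau|\le u+4z$. For one of the two signs of $\theta$, the supermartingale then reaches $\exp(13Q/4-1-Q/16)$, which is at least $2^{Q+2}$. The maximal inequality, applied after $\tau$, gives

$$\Pr(M^*>2u)\le\Pr(Z_T>z)+2^{-Q-1}\Pr(M^*>u).$$

Put $X=M^*/(52Q)$ and $z=2s$, and integrate against $\psi'(s)\,ds$. This yields

$$E\psi(X)\le E\psi(Z_T/2)+2^{-Q-1}E\psi(2X)\le\tfrac12E\psi(Z_T)+\tfrac12E\psi(X).$$

Thus $E\psi(X)\le E\psi(Z_T)$. Finally, $|Y|\le52QX+2QH_T+2Z_T$, and convexity completes the proof. ∎

## 3. Rolling Aggregation

By (6) and Lemma 1, it is enough to treat

$$\inf_x\ E\sum_i\varphi_i(v_i),\qquad v=Ax-\zeta,\tag{7}$$

where $\varphi_i$ has type $(p_i,P_i)$, $\zeta$ is $\mathcal F_T$-measurable and $E\varphi_i(\zeta_i)<\infty$. We omit the index $i$ when discussing one row.

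In period $t$ we replace $\zeta$ by $E_t\zeta$ and correct the cost of each row. The correction uses two numbers from the preceding period: the planned residual $v_{t-1}$ and a *tolerance* $m_{t-1}\ge|v_{t-1}|$. Initially $v_0=m_0=0$. For $w,u\ge0$ let

$$h(w,u)=\inf_{w'>w}\frac12\Big(w'+\frac{u^2}{w'}\Big)=\begin{cases}\frac12(w+u^2/w),&u<w,\\ u,&u\ge w,\end{cases}$$

which is a scaled Huber function. Define

$$n_t(s)=m_{t-1}-\frac{m_{t-1}}P+\sqrt{\Big(\frac{m_{t-1}}P\Big)^2+(s-v_{t-1})^2},\qquad\Psi_t(s)=h\big(\varphi(n_t(s)),\varphi(s)\big).$$

Given the decisions $\hat x_1,\dots,\hat x_{t-1}$ already taken, the **aggregate problem of period $t$** is

$$\min_{x_t,\dots,x_T}\ \sum_i\Psi_{t,i}(v_i)\quad\text{subject to}\quad v=\sum_{s<t}A_s\hat x_s+\sum_{s\ge t}A_sx_s-E_t\zeta .\tag{8}$$

We implement the first decision $\hat x_t$ of its solution and call the optimal residual $v_t$. In each row we then set

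$$m_t=\max\{n_t(v_t),|v_t|\}.$$

The realized residual of this policy is $v_T$.

Each revision of the plan enlarges the tolerance, and (8) charges for the enlargement. Charges for changing a schedule were used by Carlson, Jucker and Kropp [6] to reduce nervousness. Greedy minimization of a convex potential follows online load balancing [1], and martingale inequalities are used to design online algorithms in [8, 11]. The purpose of the particular potential in (8) is to limit the total squared movement of its prices.

The function $h$ is convex, nondecreasing in $w$, strictly increasing in $u$, and $C^1$ away from the origin. Also $\max(w/2,u)\le h\le\max(w,u)$. It follows that $\Psi_t$ is strictly convex, differentiable and at least $\varphi$. If $m_{t-1}=0$, it equals $\varphi$. Hence $v_t$ exists, is unique, and depends continuously on the data. Choosing the solution of (8) of least norm makes the policy measurable.

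Write $\delta_t=v_t-v_{t-1}$ and $U_t=h(\varphi(m_t),\varphi(v_t))$. The definitions give, in each row,

$$0\le m_t-m_{t-1}\le|\delta_t|,\qquad\Psi_t(v_{t-1})=U_{t-1},\qquad\Psi_t(v_t)=U_t\ge\tfrac12\varphi(m_t).\tag{9}$$

Let $V_t$ be the span of the columns of $A_t,\dots,A_T$, and let $\eta_t=E_t\zeta-E_{t-1}\zeta$. The feasible residuals in (8) form the set $v_{t-1}-\eta_t+V_t$. The prices $y_{t,i}=\Psi_{t,i}'(v_{t,i})$ therefore satisfy

$$\delta_t+\eta_t\in V_t,\qquad y_t\perp V_t.\tag{10}$$

Comparison with the feasible point $v_{t-1}-\eta_t$ gives

$$\sum_i\varphi_i(m_{t,i})\le2\sum_i\varphi_i(m_{t-1,i}+|\eta_{t,i}|).$$

By induction, every $E\varphi_i(m_{t,i})$ is finite.

We disaggregate the prices by setting

$$Y=\sum_{t=1}^T(y_t-E_{t-1}y_t).$$

This is a martingale multiplier of the kind studied by Rockafellar and Wets [15].

**Lemma 3:** In each row, with $Q=P/(p-1)$,

$$E\varphi^*\big(Y/(392Q)\big)\le(P-1)E\varphi(m_T).$$

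**Proof:** For $|v|\le m$ let $\Gamma(m,v)=\varphi(v)\varphi'(v)/\varphi(m)$, with $\Gamma(0,0)=0$. Put

$$\lambda_t=y_t-\Gamma(m_{t-1},v_{t-1}).$$

The subtracted term is known in period $t-1$ and is zero for $t=1$. Hence $Y=\sum_t(\lambda_t-E_{t-1}\lambda_t)$. We check the hypotheses of Lemma 2 with $Z_t=7\varphi'(m_t)$.

If $\delta_t=0$, then $\lambda_t=0$. Otherwise put

$$b=m_{t-1}/P,\qquad\rho=\sqrt{b^2+\delta_t^2},\qquad\omega=\delta_t/\rho,\qquad\sigma=\varphi(v_t)/\varphi(m_t).$$

We have $n_t(v_t)=m_t$ whenever $\sigma<1$, so differentiation gives

$$y_t=\Gamma(m_t,v_t)+\tfrac12(1-\sigma^2)\varphi'(m_t)\,\omega .\tag{11}$$

On the cone $|v|\le m$, the type inequalities and the monotonicity of $\varphi(s)/s$ give

$$|\Gamma|\le\varphi'(m),\qquad|\partial_v\Gamma|\le(2P-1)\frac{\varphi'(m)}m,\qquad|\partial_m\Gamma|\le P\frac{\varphi'(m)}m .$$

Integrating along a segment of the cone and using (9), we obtain

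$$|\Gamma(m_t,v_t)-\Gamma(m_{t-1},v_{t-1})|\le\varphi'(m_t)\min\{2,\,3|\delta_t|/b\}\le\sqrt{13}\,|\omega|\,\varphi'(m_t).$$

The minimum is read as 2 when $b=0$. Together with (11), this shows

$$\lambda_t^2\le17\,\omega^2\varphi'(m_t)^2 .\tag{12}$$

In particular $|\lambda_t|\le Z_t$.

Now let $\nu=(m_t-m_{t-1})/m_t$. Since $m_t-m_{t-1}\ge\rho-b>0$ and $m_t\le Pb+|\delta_t|\le\sqrt2P\rho$,

$$\omega^2\le\min\{1,\ 2(\rho-b)/\rho\}\le\min\{1,\ 3P\nu\}.$$

With $k=2(p-1)$, we also have

$$\varphi'(m_{t-1})^2\le(1-\nu)^k\varphi'(m_t)^2\le\frac{\varphi'(m_t)^2}{1+k\nu}.$$

Consequently,

$$\omega^2\varphi'(m_t)^2\le\omega^2\Big(1+\frac1{k\nu}\Big)\big[\varphi'(m_t)^2-\varphi'(m_{t-1})^2\big]\le\frac{5Q}2\big[\varphi'(m_t)^2-\varphi'(m_{t-1})^2\big].$$

Summing and using (12) gives $\sum_{s\le t}\lambda_s^2\le QZ_t^2$.

The function $\psi(s)=\varphi^*(s/7)$ has type $(P/(P-1),Q)$. Lemma 2 and (4) now give the result. ∎

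Define

$$\alpha_i=\frac{1600P_i^2}{p_i-1},\qquad D=\sup_{\theta\ge0}\Big\{-\theta E\langle Y,\zeta\rangle-E\sum_i\varphi_i^*(\theta Y_i)\Big\}.$$

**Proposition 1:** Let $v^\circ$ be the residual of any policy in (7).

(a) The policy (8) satisfies $E\sum_i\varphi_i(v_{T,i})\le E\sum_i\varphi_i(\alpha_iv_i^\circ)$.

(b) If all rows have the same type $(p,P)$, so that $\alpha_i=\alpha$, then

$$\alpha^{-P}E\sum_i\varphi_i(v_{T,i})\le D\le E\sum_i\varphi_i(v_i^\circ).$$

**Proof:** We may assume that $v^\circ$ has finite cost. By (11), $|y_t|\le\frac32\varphi'(m_t)$ in each row. Young's inequality and (4) then show that all products below are integrable. Let $W=E\sum_i\varphi_i(m_{T,i})$, which is at least the cost of our policy.

By (9) and convexity, $U_t-U_{t-1}\le y_t\delta_t$ in each row. Hence

$$W/2\le E\sum_t\langle y_t,\delta_t\rangle .$$

Put $\delta_t^\circ=E_tv^\circ-E_{t-1}v^\circ$. The projection of $v^\circ+\zeta$ on $V_t^\perp$ involves only decisions taken before period $t$, and it is zero for $t=1$. Therefore $\delta_t^\circ+\eta_t\in V_t$. By (10), $\langle y_t,\delta_t\rangle=\langle y_t,\delta_t^\circ\rangle$. Moreover,

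$$E\langle y_t,\delta_t^\circ\rangle=E\langle y_t-E_{t-1}y_t,\,v^\circ\rangle .$$

These identities hold for every policy of finite cost, including $x=0$. We conclude that

$$W/2\le E\langle Y,v^\circ\rangle=-E\langle Y,\zeta\rangle .\tag{13}$$

For (a), Young's inequality gives

$$Y_iv_i^\circ\le\frac1{4P_i}\Big[\varphi_i^*\Big(\frac{Y_i}{392Q_i}\Big)+\varphi_i(\alpha_iv_i^\circ)\Big].$$

With (13) and Lemma 3, this yields $W/2\le W/4+\frac14E\sum_i\varphi_i(\alpha_iv_i^\circ)$, which proves (a).

The right inequality in (b) follows from Young's inequality and the equality in (13). For the left one, take $\theta=\alpha^{1-P}/(392Q)$. The type of $\varphi_i^*$ gives $\varphi_i^*(\alpha^{1-P}s)\le\alpha^{-P}\varphi_i^*(s)$. By (13) and Lemma 3,

$$D\ge\alpha^{-P}W\Big(\frac{\alpha}{784Q}-(P-1)\Big)\ge\alpha^{-P}W.\qquad∎$$

We can now bound the optimal value of (2). Solve the expected value problem and form $\varphi_i$ from $B_i$ by Lemma 1. Then apply (8) with $\zeta=\xi+\bar r$. The result is a forecast policy. Let $\bar z+\varepsilon^+$ be its expected cost in (2), and put $\varepsilon^-=D/(1+\kappa)^2$.

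**Theorem 1:** If every $f_i$ in (2) is $\kappa$-balanced, then

$$\bar z+\varepsilon^-\le z^*\le\bar z+\varepsilon^+\qquad\text{and}\qquad\varepsilon^+\le C(\kappa)\,\varepsilon^-,$$

where, with $p$ and $P$ as in (5),

$$C(\kappa)=(1+\kappa)^2\Big(\frac{1600P^2}{p-1}\Big)^{P}.$$

In particular, the policy costs at most $\bar z+C(\kappa)(z^*-\bar z)$.

**Proof:** By (6), Lemma 1 and Proposition 1(b), every policy costs at least $\bar z+D/(1+\kappa)^2$. The upper bound on $z^*$ is the cost of a policy. The same three results give

$$\varepsilon^+=E\sum_iB_i(v_{T,i})\le E\sum_i\varphi_i(v_{T,i})\le\alpha^PD=C(\kappa)\varepsilon^-.\qquad∎$$

The guarantee applies to the cost above $\bar z$, so large deterministic costs or revenues do not weaken it. When $\bar z\ge0$, it implies the same factor for total cost. The distribution is needed to evaluate $\varepsilon^+$ and $\varepsilon^-$, but the policy needs only the forecasts.

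## 4. Examples and Extensions

We first show that the balance condition cannot be weakened. One decision and one row suffice.

**Theorem 2:** Let $f$ be differentiable and strictly convex. Consider the problems $\min E[f(x-\xi)+c(x-\xi)]$ with $c\in-f'(\mathbb R)$, where $x$ is chosen before $\xi$ is observed and $\xi$ takes at most two values. Suppose a forecast policy costs at most $\bar z+C(z^*-\bar z)$ on all of them. Then $f$ is $(1+4C)^4$-balanced.

**Proof:** Fix $a$, take $c=-f'(a)$, and let $B$ be as in Lemma 1. When $\xi\equiv0$ we have $z^*=\bar z$, so the policy must choose $x=a$. It makes the same choice when $\xi=\pm s$ with equal probabilities. Comparison with $x=a-s$ gives $B(s)\le CB(-2s)$. By convexity,

$$B(s)\ge\tfrac s2\big(f'(a+\tfrac s2)-f'(a)\big),\qquad B(-2s)\le2s\big(f'(a)-f'(a-2s)\big).$$

Extending any interval to the right by a quarter of its length therefore multiplies the rise of $f'$ by at most $1+4C$. Four such extensions more than double the length. The same argument applies to the left, and (3) follows. ∎

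The *uncorrected rolling policy* solves the expected value problem in each period with the current forecast and the original costs. It is optimal for quadratic costs, but Theorem 1 does not hold for it. The following construction is suggested by Menshov's orthogonal series with logarithmically large partial sums.

**Proposition 2:** There are problems (2) in which every $f_i$ is $s^2/2$ or $s^4/8$ and the uncorrected rolling policy costs an arbitrarily large multiple of $z^*$.

**Proof:** Fix a large integer $L$. Put

$$g_k=\frac{((1-k/L)^+)^3}k\quad(k\ge1),\qquad w(k)=\sum_{j>|k|}g_j\quad(k\in\mathbb Z),\qquad\ell=w(0).$$

Then $\ell\to\infty$ as $L\to\infty$. For $a>0$ let $\pi(k)=w(k)^3+a\,w(k)1\{k\ge1\}$. Write $\Delta w(k)=w(k)-w(k-1)$, and define

$$\gamma(u)=-\sum_k\Delta\pi(k)\,\Delta w(k+|u|),\qquad\hat\gamma(\theta)=\sum_{u\in\mathbb Z}\gamma(u)\cos u\theta .$$

Note that $\gamma(u)=0$ for $|u|\ge2L$.

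*Choice of $a$.* Let $c_k=g_k-g_{k+1}$. For $u\ge0$,

$$\gamma(u)=a\Big(\ell g_{u+1}-\sum_{k\ge1}g_kg_{k+u}\Big)-\sum_k\Delta(w^3)(k)\,\Delta w(k+u),\tag{14}$$

and the expression in parentheses equals $\sum_{j\ge1}w(j)c_{j+u}$.

The derivatives of $((1-x/L)^+)^3/x$ alternate in sign through order three. Hence $c_k$ is nonnegative, nonincreasing and convex. Each sequence $u\mapsto c_{j+|u|}$ is a combination of the triangles $(d+1-|u|)^+$, $d\ge0$, with its second differences as coefficients. These triangles have nonnegative Fourier transforms, and the transform for $d=0$ is 1. The first term of (14) therefore contributes at least $a\,w(1)(c_1-2c_2+c_3)$ to $\hat\gamma$. Since $c_1-2c_2+c_3\to\frac14$, this is at least $a\ell/5$ for large $L$.

The last sum in (14) is even in $u$, because $w$ is even. With $g_k'=w(k-1)^3-w(k)^3$, its transform has modulus

$$4\Big|\sum_{k\ge1}g_k\sin(k-\tfrac12)\theta\Big|\,\Big|\sum_{k\ge1}g_k'\sin(k-\tfrac12)\theta\Big|.$$

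Both coefficient sequences are nonincreasing, with $kg_k\le1$ and $kg_k'\le3\ell^2$. Split each sum at $k=1/|\theta|$, using $|\sin x|\le|x|$ below that point and summation by parts above it. This bounds the product by $K\ell^2$ for an absolute constant $K$.

Take $a=6K\ell$. Then $\hat\gamma>0$ everywhere, and (14) gives $\hat\gamma(0)=a\ell(\ell-g_1)$.

*The problem.* Since $\hat\gamma>0$, there are linearly independent vectors $e_{-2L},\dots,e_T$ with $\langle e_s,e_t\rangle=\gamma(s-t)$. Put $q_t=e_{-2L}+\dots+e_t$. Each period has one scalar decision. The quadratic rows are the coordinates of $q_0+\sum_{s=1}^Tx_se_s$. For each $-L\le j\le T+L$ there are two quartic rows,

$$u_j\pm\sqrt{a/3}\;\epsilon_j,\qquad u_j=w(-j)+\sum_{s=1}^Tx_s\Delta w(s-j).$$

Here $\epsilon_j=1$ for $j\le0$ and $\epsilon_j=0$ for $j\ge T$. The other $\epsilon_j$ are independent fair signs, and $\epsilon_j$ is observed in period $j+1$.

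In the expected value problem of period $t$, pair $j$ costs $u_j^4/4$ if $j\ge t$. It costs $u_j^4/4+au_j^2/2+a^2/36$ if $j<t$. At the plan $x_s=1\{s\le t\}$ we have $u_j=w(t-j)$, and the derivative with respect to $x_s$, for $s\ge t$, is

$$\sum_j\pi(t-j)\,\Delta w(s-j)+\sum_{u\ge s-t}\gamma(u).$$

This vanishes, since the second sum telescopes to the negative of the first. The objective is strictly convex in $x$. By induction, the uncorrected policy chooses $x_t=1$ in every period.

Let $T\to\infty$ with $L$ fixed. The policy costs at least $|q_T|^2/2=T\hat\gamma(0)/2+O(1)$. The policy $x=0$ costs $Ta^2/36+O(1)$. The limiting ratio is at least $3(\ell-1)/K$, which is unbounded in $L$. ∎

For power costs we can determine the best guarantee available from forecasts, up to an absolute constant inside the $p$-th power.

**Proposition 3:** Let $p>1$ and $f_i(s)=|s|^p$ for all $i$. There is a forecast policy that always costs at most $\big(1600p^2/(p-1)\big)^pz^*$. Every forecast policy costs at least $\big(p^2/(32(p-1))\big)^pz^*$ on some instance with $z^*>0$.

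**Proof:** The upper bound is Proposition 1 with $\varphi_i=f_i$ and $\zeta=\xi$.

For the lower bound, let the $N=2^J$ rows be the leaves of a binary tree, and identify each node with its set of leaves. Number the periods $0,\dots,J$. Period $t<J$ has one column for each node of depth $t$, equal to $+1$ on its left child and $-1$ on its right child. Period $J$ has no decisions. Thus $V_t$ consists of the vectors that sum to zero on every node of depth $t$.

Each leaf $k$, with ancestors $S_0\supset\dots\supset S_J=\{k\}$, will index one distribution. We average the policy's cost over a uniformly chosen $k$. By conditioning on its random choices, we may take the policy to be deterministic.

*First family.* Let $\xi=-\frac12\sum_{t<J}\epsilon_t1_{S_t}$, where the independent fair sign $\epsilon_t$ is observed in period $t$. A policy that knows $k$ can produce the residual $\sum_t\epsilon_t1_{S_t\setminus S_{t+1}}$. Hence $z^*\le2^J$.

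The forecasts through period $t$ do not reveal which child of $S_t$ contains $k$. For a forecast policy, therefore, $E[r_k\mid\epsilon]=\frac12\sum_t\epsilon_t$. Its average cost is at least $2^{-J}(J/2)^p$. With $J=\lfloor p\rfloor$, the ratio for some $k$ is at least $(J/8)^p\ge(p/16)^p$.

*Second family.* Let $M_{-1}=0$ and $M_0=1$. In each later period let $M_t$ equal $2M_{t-1}$ or $0$ with equal probabilities. Put

$$\xi=\sum_{t=0}^J(M_t-M_{t-1})\frac{1_{S_t}}{|S_t|}.$$

A policy that knows $k$ can produce the residual $-M_J1_{\{k\}}$. Hence $z^*\le2^{J(p-1)}$.

With probability $2^{-t}$, the process $M$ first vanishes in period $t$. The residual sums on the two children of $S_{t-1}$ can then no longer be altered by decisions. One of them gains $2^{t-1}$, and earlier forecasts do not reveal which. By the triangle inequality, the conditional mean of $\sum_i|r_i|$ is at least $2^{t-1}$. Thus

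$$E\sum_i|r_i|\ge J/2.\tag{15}$$

By Hölder's inequality, the average cost is at least $2^{-J(p-1)}(J/2)^p$. With $p'=p/(p-1)$ and $J=\lfloor p'\rfloor$, the ratio for some $k$ is at least $(p'/16)^p$.

In both families $z^*>0$, since no decision changes $\sum_ir_i$. Finally, $\max(p,p')\ge p^2/(2(p-1))$. ∎

Because Proposition 1(a) allows a different type in each row, it also applies to some linear programs. Suppose that some rows have cost $|r_i|$ and the others have limits $|r_i|\le1$. Other cost coefficients and other two-sided limits are obtained by scaling and shifting rows.

**Proposition 4:** Let $\xi$ be bounded. Given $R>0$ and $0<\varepsilon<1$, put $L=2+\ln(N/\varepsilon)$. There is a forecast policy with the following property. Suppose some policy meets the limits almost surely, costs at most $R$ almost surely, and has expected cost $z^\circ$. Then the forecast policy has expected cost at most $10^4L(z^\circ+\varepsilon R)$. With probability at least $1-\varepsilon$, it also keeps $|r_i|\le3\cdot10^4L$ in every limited row.

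**Proof:** Put $\beta=3600L$. Apply (8) with $\zeta=\xi$ and

$$\varphi_i(s)=R\Big|\frac s{\beta R}\Big|^{1+1/L}\ \text{ in cost rows},\qquad\varphi_i(s)=Re^{-L}\Big|\frac s\beta\Big|^L\ \text{ in limited rows}.$$

In both cases $\alpha_i\le\beta$. Proposition 1(a) gives

$$E\sum_i\varphi_i(r_i)\le z^\circ+NRe^{-L}=z^\circ+e^{-2}\varepsilon R\le2R.$$

Since $u\le e\,u^{1+1/L}+e^{-L}$ for $u\ge0$, the expected cost is at most $e\beta(z^\circ+\varepsilon R)$. If a limited row exceeds $e^2\beta$ in absolute value, then $\sum_i\varphi_i(r_i)>Re^L$. By Markov's inequality, this has probability at most $2e^{-L}\le\varepsilon$. ∎

The logarithm in the cost bound cannot be removed. In the second family above, take $z^\circ=1$, $R=N$ and $\varepsilon=1/N$. By (15), every forecast policy costs at least $\frac12\log_2N$ on some member of the family.

## 5. Conclusions

For problem (2) with balanced costs, deterministic aggregate problems determine the aggregation error to within a factor that depends only on the balance constant. They also supply a policy that attains the upper bound from conditional means alone. Among differentiable strictly convex costs with arbitrary linear terms, Theorems 1 and 2 identify exactly when this approximate form of certainty equivalence holds.

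The numerical constants are large and have not been optimized, and we have assumed that each aggregate problem is solved exactly. Random matrices and the exact enforcement of inequality constraints are not covered.
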